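# A max-flow min-cut theorem for the learning-communication tradeoff under subspace constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential quantization with error feedback allows a network to learn under subspace constraints at a finite bit rate. It does not reveal how many bits a given problem requires. We determine this tradeoff, within a factor $O(\log^2K)$, for every connected network of $K$ agents, every allocation of rates to its links, and every subspace. For smooth convex risks with restricted strong convexity, step-size $\mu$, and link rates satisfying $\mu\ll R_e\ll1$, the smallest attainable mean-square distance to the centralized recursion is $\mu^2\Phi$ up to this factor. Here $\Phi$ is an explicit maximum over partitions of the network. Each cut contributes the squared nuclear norms of the off-diagonal blocks of the noise-weighted projector, divided by the rate crossing the cut. The lower bound covers all interactive, nonlinear and variable-length strategies. The same formula gives the optimal excess error in tracking a drifting Gaussian model, and the order $\log^2K$ of the gap is attained. One consequence is that learning under graph smoothness, on any graph, needs a rate per link that is independent of the subspace dimension up to logarithmic factors.

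## I. Introduction

In multitask networks, agents learn different but related models from streaming data. A flexible way to express the relation is to require the stacked models to lie in a subspace [2]. Consensus, overlapping parameters and smoothness over a graph are all of this form. Cooperation then reduces the estimation error, at the price of communication.

Compression lowers that price. For consensus problems, convergence guarantees are available for compressed gossip [4] and, more recently, for compressed exact diffusion with error feedback [5]. Tracking bounds for a compressed LMS network appear in [6]. Subspace constraints are treated in [3] and by Nassif, Vlaski, Carpentiero, Matta and Sayed [1], whose work is our starting point. Their DEF-ATC strategy has mean-square error $O(\mu)$ at a bit rate that stays bounded as $\mu\to0$. It spends at least $\log_23$ bits per model entry per iteration, and it requires a combination matrix compatible with both the graph and the subspace.

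These results analyze particular algorithms. They leave open the question behind the rate-distortion experiments of [1]: *given a network, a subspace and a bit budget for each link, what is the best performance of any strategy?*

Fundamental limits have been studied for simpler tasks. They include the time complexity of single-task optimization under bandwidth constraints [7], the averaging of static Gaussian sources [8], weighted sums on trees [9], and the tracking of a Gauss–Markov source at a fusion center [10]. A general subspace is harder because every agent needs a different linear function of the data. Many directions of unequal importance then compete for the same links.

We answer the question within a factor $O(\log^2K)$. The factor does not depend on the dimensions, the rates, the Hessians, the noise covariances, or any spectral gap. We are not aware of an earlier characterization for general subspaces. Table I summarizes the comparison.

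**Table I. Scope of related results.**

| Reference | Task | Network | Type of result |
|---|---|---|---|
| [4]–[6] | Single model | General | Guarantee for one algorithm |
| [1], [3] | Subspace | Must admit a combination matrix | Error $O(\mu)$ at bounded rate |
| [8], [9] | Static sum | General graphs; trees | Rate-distortion bounds |
| [10] | One drifting source | Fusion center | Causal sum rate |
| This work | Any subspace | Any graph and link rates | Optimal error within $O(\log^2K)$ |

Several ingredients come from elsewhere.

- The routing combines the metric decomposition of [12] with Räcke's duality argument [13].
- Multiplying by a matrix along a tree through its off-diagonal blocks is the idea of quasi-separable representations [14]. Their truncation error in the hierarchical case is studied in [15].
- The dyadic organization of time is that of [16].
- The local update is a normal-map recursion, as in [17].
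- The bound for a single cut follows sequential rate-distortion theory [11].
- The estimate for smooth models uses displacement rank [18].

**Notation.** The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the Euclidean or spectral norm, the Frobenius norm and the nuclear norm. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For sets of agents $S,S'$, the submatrix of $B$ with those block rows and columns is $B[S,S']$. The coordinate projector onto the blocks in $S$ is $\Pi_S$, and $\partial S$ is the set of links leaving $S$. Sums over $\theta$ range over $1,2,4,\dots$.

## II. Problem setup

### A. Learning under subspace constraints

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $K\ge2$ agents. Agent $k$ has a parameter $w_k\in\mathbb R^{M_k}$ and a risk $J_k(w_k)=\mathbb EL_k(w_k;y_k)$. Let $w=\mathrm{col}\{w_k\}\in\mathbb R^M$ and $J(w)=\sum_kJ_k(w_k)$. Given an $M\times P$ matrix $\mathcal U$ with orthonormal columns, the network seeks
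$$w^o=\arg\min\{J(w):\ w\in\mathrm{Range}(\mathcal U)\}.\tag{1}$$

At iteration $i$, agent $k$ observes a sample $y_{k,i}$. Define
$$g_i(w)=\mathrm{col}\{\nabla L_k(w_k;y_{k,i})\},\qquad s_i(w)=\nabla J(w)-g_i(w),\qquad \Sigma=\mathbb E\,s_i(w^o)s_i(w^o)^\top .$$
With $\mathcal P=\mathcal U\mathcal U^\top$, the benchmark is the centralized, uncompressed recursion
$$w^c_i=w^c_{i-1}-\mu\,\mathcal P g_i(w^c_{i-1}),\qquad w_0^c=0.\tag{2}$$

### B. Rate-constrained strategies

**Definition 1 (Strategy with rates $R$).** At each iteration, every agent receives its sample, sends a binary string to each neighbor, and outputs an estimate $w_{k,i}$. Messages and estimates are arbitrary measurable functions of the agent's data, its received messages, and private and public randomness independent of the data.

Each message belongs to a prefix-free set determined by the public randomness and the earlier messages on its link. This set may consist of the empty string alone. The strategy has rates $R=(R_e)_{e\in\mathcal E}$, with $R_e>0$, if
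$$\limsup_{n\to\infty}\frac1n\,\mathbb E[\text{bits sent on }e\text{, in both directions, up to iteration }n]\le R_e\qquad\text{for all }e.$$

With fixed risks, a small steady-state error can be obtained by ceasing to adapt. A meaningful tradeoff must therefore account for adaptation, and we do so in two ways. The first asks the network to reproduce the adaptive recursion (2) on the same data:
$$D(\mu,R)=\inf_{\text{strategies with rates }R}\ \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\|w_i-w_i^c\|^2.\tag{3}$$
The second, in Sec. IV-C, lets the optimum drift and measures the error relative to the true model.

### C. The cut functional

**Definition 2 (Cut functional).** Let $B=\mathcal P\Sigma^{1/2}$. For a nonempty set $S\subsetneq\mathcal V$, put
$$N(S)=\|B[S^c,S]\|_*,\qquad R(S)=\sum_{e\in\partial S}R_e .$$
The cut functional is
$$\boxed{\ \Phi(R)=\max_{\mathscr S}\ \sum_{S\in\mathscr S}\frac{N(S)^2+N(S^c)^2}{R(S)}\ }\tag{4}$$
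where $\mathscr S$ ranges over the partitions of $\mathcal V$ into at least two parts.

When $\Sigma=I$, we have $N(S)=N(S^c)=\sum_j\sin\vartheta_j\cos\vartheta_j$. Here $\vartheta_j$ are the principal angles between $\mathrm{Range}(\mathcal U)$ and the coordinates held by $S$.

The nuclear norm arises from rate allocation. A direction with singular value $\sigma_j$, refreshed at rate $r_j$, leaves an error of order $\mu^2\sigma_j^2/r_j$. Minimizing the sum subject to $\sum_jr_j=R(S)$ gives $\mu^2(\sum_j\sigma_j)^2/R(S)$. The difficulty is to approach this value on all cuts at once.

### D. Contributions: cuts determine the price of communication

- For general risks, $D(\mu,R)$ equals $\mu^2\Phi(R)$ within a factor $O(\log^2K)$ (Theorem 1).
- The same formula describes the Bayes-optimal excess error under drift, with non-asymptotic bounds (Theorem 2).
- The worst-case gap between $\mu^2\Phi$ and the optimum is exactly of order $\log^2K$ (Theorem 3).
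- For graph-smooth models, and for every subspace covered by [1], the rate needed per link is independent of $P$ up to logarithmic factors (Theorem 4).

## III. Decentralized algorithmic framework: multiscale differential quantization

### A. Routing over shallow trees

A *routed tree* $T$ is a rooted tree on $\mathcal V$ in which each edge is assigned a simple path of $\mathcal G$ joining its endpoints. Let $S_k$ be the subtree rooted at $k$. Define $\mathrm{load}_T(e)$ as the sum of $R(S_k)$ over the non-root agents $k$ whose path to their parent uses the link $e$. Put $h=\lfloor\log_2K\rfloor$.

**Lemma 1 (Shallow trees).** There is a distribution over routed trees of height at most $h$ such that
$$\mathbb E\,\mathrm{load}_T(e)\le\beta_KR_e\qquad\text{for every link }e.$$
Here $\beta_K=O(\log K)$ depends only on $K$. The distribution depends only on $\mathcal G$ and the ratios of the rates.

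*Proof.* See Appendix A. ∎

From now on,
$$\Gamma_K=42\,\beta_Kh=O(\log^2K).$$

### B. A quantized projection on a tree

Suppose that each agent holds its block of a vector $\xi$. Given a tree $T$ from Lemma 1 and a scale $\theta$, we define a random approximation $\mathcal C_{T,\theta}(\xi)$ of $B\xi$.

For a directed tree edge $f=(k\to\ell)$, let $A_f$ be the side containing $k$. Let $\sigma_{f,j}$ be the nonzero singular values of $B[A_f^c,A_f]$. Let $v_{f,j}$ be its right singular vectors, padded with zeros to length $M$. Set
$$r_{f,j}=\frac{R(A_f)}{14\beta_K}\,\frac{\sigma_{f,j}}{N(A_f)},\qquad a_{f,j}=\theta r_{f,j},\qquad \delta_{f,j}=\frac1{4a_{f,j}^2}.\tag{5}$$
Direction $j$ is *active* if $a_{f,j}\ge1$. Put $\alpha_{f,j}=1/(1+\delta_{f,j})$ for active directions, and $\alpha_{f,j}=0$ otherwise.

Messages are computed first toward the root and then away from it:
$$u_f=\Pi_k\xi+\sum_{k'\ne\ell}m_{k'\to k},\qquad n_{f,j}=\mathrm{Round}(a_{f,j}v_{f,j}^\top u_f),\qquad m_f=\sum_{j\text{ active}}\alpha_{f,j}\frac{n_{f,j}}{a_{f,j}}v_{f,j}.\tag{6}$$
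The index $k'$ runs over the tree neighbors of $k$. Round denotes unbiased random rounding to an adjacent integer, using fresh randomness.

Only the active integers are transmitted, along the path assigned to $f$. They are written in the signed Elias gamma code, which is prefix-free and uses at most $1+2\log_2(2|n|+1)$ bits for the integer $n$. Agent $k$ outputs
$$\Pi_k\,\mathcal C_{T,\theta}(\xi)=\Pi_kB\Big(\Pi_k\xi+\sum_{k'}m_{k'\to k}\Big).$$
At one hop per iteration, a call finishes within $\tau_0=2h(K-1)$ iterations.

**Lemma 2 (Properties of the tree quantizer).** We have $\mathcal C_{T,\theta}(\xi)=B_{T,\theta}\xi+q$, where $B_{T,\theta}$ is a deterministic matrix and $\mathbb E[q\mid\xi]=0$. Define
$$E_{T,\theta}=\|B_{T,\theta}-B\|_F^2+\sup_\xi\mathbb E\big[\|q\|^2\mid\xi\big].$$

1. For every $T$, we have $\sum_\theta\theta E_{T,\theta}\le\Gamma_K\Phi(R)$.
2. If $\xi=\xi'+\xi''$ and $\mathbb E\xi'\xi'^\top\preceq I$, the codeword of an active $n_{f,j}$ has expected length at most
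$$1+2\log_2(3a_{f,j})+2\log_2(1+\|\xi''\|_{L^2}).$$
3. If $R=\varrho R^0$, there is a constant $c$, independent of $T,\theta,\varrho$, such that
$$\|B_{T,\theta}-B\|\le c\min\{1,(\theta\varrho)^{-2}\},\qquad\|q\|\le c\min\{1,(\theta\varrho)^{-1}\}.$$

*Proof.* See Appendix B. ∎

### C. The learning strategy

Let $\lambda$ be an upper bound on the Hessians, and put $\nu=\mu/\sqrt{1-\mu}$. Let $\theta(i)$ be the largest power of two dividing $i$.

**Algorithm 1.** Set $x_j=\phi_j=w_j=0$ for $j\le0$. At iteration $i\ge1$:

- **Adapt.** Each agent computes its block of
$$x_i=x_{i-1}+\mu\lambda(w_{i-1}-x_{i-1})-\mu g_i(w_{i-1}).\tag{7}$$
- **Compress.** Put $\theta=\theta(i)$, draw an independent public tree $T_i$ from Lemma 1, and start computing
$$\phi_i=\phi_{i-\theta}+\nu\sqrt\theta\;\mathcal C_{T_i,\theta}(\xi_i),\qquad\xi_i=\frac{\Sigma^{-1/2}(x_i-x_{i-\theta})}{\nu\sqrt\theta}.\tag{8}$$
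- **Output.** Set $w_i=\phi_{i-\tau_0}$.

Under the assumptions below, $\Sigma$ is block diagonal, so $\xi_i$ is computed locally. Concurrent calls follow a public schedule, and their codewords are concatenated in a fixed order.

**Remark 1 (Replacement of old errors).** Let $\mathcal T(j)$ consist of the positive integers reached from $j$ by iterating $t\mapsto t-\theta(t)$, including $j$ itself. The intervals $(t-\theta(t),t]$, for $t\in\mathcal T(j)$, partition $(0,j]$ and have distinct lengths. Moreover, $t\in\mathcal T(j)$ exactly when $t\le j<t+\theta(t)$. Hence
$$\phi_j-\mathcal Px_j=\sum_{t\in\mathcal T(j)}\nu\sqrt{\theta(t)}\,\big(\mathcal C_{T_t,\theta(t)}(\xi_t)-B\xi_t\big).\tag{9}$$
Each compression error disappears when a longer interval is encoded. This prevents accumulation, which is the role played by error feedback in [1].

## IV. Mean-square-error and bit rate analysis

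### A. Modeling assumptions

**Assumption 1 (Risks).** The risks are twice continuously differentiable. For some $\lambda_0>0$ and all $w$,
$$0\preceq\nabla^2J(w)\preceq\lambda I,\qquad\mathcal U^\top\nabla^2J(w)\,\mathcal U\succeq\lambda_0I.$$

**Assumption 2 (Data).** The samples are random vectors, independent across agents and i.i.d. over time. The covariance $\Sigma$ is finite and positive definite. For all $w,w'$,
$$\mathbb Es_i(w)=0,\qquad\mathbb E\|s_i(w)-s_i(w')\|^2\le\beta_s^2\|w-w'\|^2.$$

Compared with [1], we add continuity of the Hessians, independent data and nondegenerate noise. We also replace the noise growth condition by a Lipschitz condition, because (3) compares two trajectories. The gradients need not be bounded, the local minimizers may differ, and no combination matrix is needed.

### B. The tradeoff for general risks

**Theorem 1 (Learning-communication tradeoff).** Let Assumptions 1 and 2 hold, and fix positive rates $R^0$. Let $R=\varrho R^0$, where $\varrho=\varrho(\mu)$ satisfies $\varrho\to0$ and $\mu/\varrho\to0$ as $\mu\to0$. Then
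$$\frac{\Phi(R^0)}{4\ln2}\ \le\ \liminf_{\mu\to0}\frac{\varrho\,D(\mu,R)}{\mu^2}\ \le\ \limsup_{\mu\to0}\frac{\varrho\,D(\mu,R)}{\mu^2}\ \le\ \Gamma_K\Phi(R^0).\tag{10}$$
For small $\mu$, Algorithm 1 has rates $R$. It satisfies the upper bound even with $\limsup_{i\to\infty}$ in place of the time average in (3).

*Proof.* See Appendix D. ∎

Since $\Phi(R)=\Phi(R^0)/\varrho$, the theorem identifies $D(\mu,R)$ with $\mu^2\Phi(R)$ up to the factor $O(\log^2K)$. Both bounds hold for each individual problem. The risks enter only through $\Sigma$, while curvature and data heterogeneity do not appear.

The mean-square distance to (2) is $O(\mu^2/\varrho)=o(\mu)$. Algorithm 1 therefore also matches the steady-state error of (2) to first order, although its bit rates tend to zero.

### C. The tradeoff under drift

Fix $\mu\in(0,1)$ and a block-diagonal matrix $\Sigma\succ0$. Consider the model
$$y_i=w_i^\star+v_i,\qquad v_i\sim\mathcal N(0,\Sigma),\qquad w_i^\star-w_{i-1}^\star\sim\mathcal N(0,\nu^2\Sigma),\qquad w_0^\star\sim\mathcal N(0,\mu\Sigma).\tag{11}$$
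The noises, the increments and the initial condition are independent, and agent $k$ observes block $k$ of $y_i$. With the losses $\frac12\|y_k-w_k\|^2$, the solution of (1) at time $i$ is $w_i^o=\mathcal Pw_i^\star$.

For this drift, recursion (2) is the Bayes-optimal centralized estimator, and its error is $\mu\,\mathrm{Tr}(\mathcal P\Sigma)$. Define $\mathrm{MSD}^\star(R)$ as in (3), with $w_i^o$ in place of $w_i^c$.

**Theorem 2 (Optimal tracking error).** In model (11), for all positive rates,
$$\frac{\Phi(R)}{4\ln2}-\frac{\mathrm{Tr}(\mathcal P\Sigma)}2\ \le\ \frac{\mathrm{MSD}^\star(R)-\mu\,\mathrm{Tr}(\mathcal P\Sigma)}{\nu^2}\ \le\ \Gamma_K\Phi(R)+\tau_0\,\mathrm{Tr}(\mathcal P\Sigma).\tag{12}$$
Algorithm 1 with $\lambda=1$ satisfies the upper bound.

*Proof.* See Appendix C. ∎

The additive terms do not depend on $R$, so they are negligible at small rates whenever $\Phi\neq0$. Theorem 2 also covers rates of order $\mu$ and below.

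### D. Sharpness of the gap

**Theorem 3 (Both ends of the range occur).**

1. On a star network, Theorems 1 and 2 hold with $\Gamma_K=42$.
2. Let $K\ge2$ be a power of two, and consider the path on $K$ agents with equal link rates. There is a subspace such that, for all risks as in Theorem 1 with $\Sigma=I$,
$$\liminf_{\mu\to0}\frac{\varrho\,D(\mu,R)}{\mu^2}\ \ge\ \frac{(\log_2K)^2}{1200}\,\Phi(R^0)>0 .$$

*Proof.* See Appendix E. ∎

No strategy can therefore improve the order of $\Gamma_K$ in (10) on all networks.

## V. Applications to task-relatedness models

**Theorem 4 (Rates independent of the subspace dimension).** Suppose that all links have rate $\bar R$, that $M_k\le m$, and that $\Sigma\preceq\sigma_s^2I$.

1. Suppose that a block matrix $\mathcal A$ supported on $\mathcal G$ satisfies the conditions of [1], namely $\mathcal A\mathcal U=\mathcal U$, $\mathcal U^\top\mathcal A=\mathcal U^\top$ and $\rho(\mathcal A-\mathcal P)<1$. Then
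$$\Phi\le4\sigma_s^2\,mP/\bar R .$$
2. Let $\mathcal L$ be a symmetric block matrix supported on $\mathcal G$, such as a block Laplacian, with eigenvalues $\omega_1\le\dots\le\omega_M$. Suppose that $\mathcal U$ consists of its first $P$ eigenvectors and that $\omega_P<\omega_{P+1}$. Then
$$\Phi\le16\,Q\,\sigma_s^2\,mP/\bar R,\qquad Q=1+\Big\lfloor\log_2\frac{\omega_{P+1}-\omega_1}{\omega_{P+1}-\omega_P}\Big\rfloor .$$

*Proof.* See Appendix F. ∎

**Example 1 (Graph smoothness).** Take model (11) with $\Sigma=\sigma_s^2I$, so that the centralized error is $\mu\sigma_s^2P$. Let $0<\varepsilon\le1$ and $\mu\tau_0\le\varepsilon/4$. By Theorems 2 and 4, a rate
$$\bar R=O\big(\mu\,m\,Q\log^2K/\varepsilon\big)$$
attains the centralized error within a factor $1+\varepsilon$, on every graph. The dimension $P$ enters only through the logarithm $Q$. In case 1 of the theorem, $Q$ is absent as well.

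The order $\mu m/\varepsilon$ is necessary on graphs of bounded degree in the following case. Let $\mathcal U=U_0\otimes I_m$, let the degrees be at most $d$, and let the diagonal entries $p_k$ of $U_0U_0^\top$ be at most $1/2$. The partition into singletons gives
$$\Phi\ge\sum_k\frac{2\sigma_s^2m^2p_k(1-p_k)}{d\bar R}\ge\frac{\sigma_s^2mP}{d\bar R}.$$

**Example 2 (An expensive subspace).** On a path of $2P$ scalar agents, require agents $k$ and $k+P$ to agree, and take $\Sigma=\sigma_s^2I$. The middle cut has $N(S)=\sigma_sP/2$, so $\Phi\ge\sigma_s^2P^2/\bar R$. The required rate now grows linearly with $P$. Two subspaces of equal dimension on the same graph can thus have very different costs.

## VI. Conclusion

The cost of communication in learning under subspace constraints is determined, within $O(\log^2K)$, by the singular values of the noise-weighted projector across the cuts of the network. A multiscale differential quantizer meets the bound, and the converse covers every strategy in Definition 1.

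The rates considered are long-run averages on each link. Peak-rate and broadcast constraints are not characterized here. The algorithm is designed offline from the graph, the rates, the subspace, $\lambda$ and $\Sigma$, and its memory grows logarithmically with time. A characterization within a constant factor on all graphs remains open. By Theorem 3, it requires a finer quantity than $\Phi$.

## Appendix A. Proof of Lemma 1

We use the following result of [12]. Every metric $d$ on $K\ge2$ points admits a random sequence of nested partitions, running from singletons to the whole set, with two properties:

- Clusters at level $j$ have diameter at most $2^j$.
- If $j(k,\ell)$ is the lowest level at which $k\ne\ell$ share a cluster, then $\mathbb E\,2^{j(k,\ell)}\le C_0\log K\cdot d(k,\ell)$, where $C_0$ is an absolute constant.

Give the links arbitrary lengths $p_e>0$, and apply this result to the shortest-path metric. Each singleton leads itself, and each cluster inherits the leader of a largest child. Join the leaders of the other children to this leader by shortest paths. This produces a routed tree.

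When we pass from an agent to its parent, the size of the largest cluster led at least doubles. The height is therefore at most $h$.

Let $d_T$ be the distance along the tree. Following the leaders of the clusters containing $k$ and $\ell$ gives
$$d_T(k,\ell)\le2\sum_{j\le j(k,\ell)}2^j\le4\cdot2^{j(k,\ell)}.$$
A link $\{k,\ell\}$ lies in $\partial S_{k'}$ exactly when the tree path from $k$ to $\ell$ uses the edge above $k'$. Hence, with $\beta_K=4C_0\log K$,
$$\mathbb E\sum_ep_e\,\mathrm{load}_T(e)=\sum_{e=\{k,\ell\}}R_e\,\mathbb E\,d_T(k,\ell)\le\beta_K\sum_ep_eR_e .$$

Thus, for every $p>0$, some routed tree of height at most $h$ satisfies $\sum_ep_e\,\mathrm{load}_T(e)\le\beta_K\sum_ep_eR_e$. There are finitely many routed trees, so the same holds for $p\ge0$ by continuity. The minimax theorem, applied to the payoff $\mathrm{load}_T(e)/R_e$, gives the required distribution. This payoff is unchanged when all rates are scaled. ∎

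## Appendix B. Proof of Lemma 2

**Reduction to independent noise.** For active directions, let $\eta_{f,j}=n_{f,j}/a_{f,j}-v_{f,j}^\top u_f$. Given the input, and listed in the order of computation, these errors are martingale differences. They satisfy $|\eta_{f,j}|\le1/a_{f,j}$ and have conditional variance at most $\delta_{f,j}$.

Every vector in (6) is a fixed linear function of $(\xi,\eta)$. This gives the stated decomposition of $\mathcal C_{T,\theta}$.

Consider a *reference model* with the same linear relations, in which $\xi\sim\mathcal N(0,I)$ and the $\eta_{f,j}\sim\mathcal N(0,\delta_{f,j})$ are all independent. The actual rounding errors are uncorrelated and have no larger variances. Therefore $E_{T,\theta}$ is at most the mean-square output error of the reference model. In that model, the messages entering an agent are centered and independent, because they come from disjoint branches.

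**Part 1.** Work in the reference model. For $f=(k\to\ell)$, define
$$\Delta_f=\Pi_{A_f}\xi-m_f,\qquad\Delta_f'=\Pi_{A_f}\xi-u_f=\sum_{k'\ne\ell}\Delta_{k'\to k}.$$
Both vectors are supported on $A_f$. Suppressing the indices $f,j$ on $v,\alpha,\eta,\delta$, we have
$$v^\top\Delta_f=(1-\alpha)v^\top\xi+\alpha\,v^\top\Delta_f'-\alpha\eta ,$$
where the last term is absent for inactive directions. Convexity of the square and independence of $\eta$ give
$$\mathbb E(v^\top\Delta_f)^2\le(1-\alpha+\alpha^2\delta)+\mathbb E(v^\top\Delta_f')^2 .$$
Multiply by $\sigma_{f,j}^2$ and sum over $j$. With $\kappa_f=\sum_j\sigma_{f,j}^2(1-\alpha_{f,j}+\alpha_{f,j}^2\delta_{f,j})$, we obtain
$$\mathbb E\|\Pi_{A_f^c}B\Delta_f\|^2\le\kappa_f+\sum_{k'\ne\ell}\mathbb E\|\Pi_{A_f^c}B\Delta_{k'\to k}\|^2.\tag{13}$$

For a fixed edge $k'\to k$, the set $A^c_{k'\to k}$ is the disjoint union of $\{k\}$ and the sets $A^c_{k\to\ell}$ with $\ell\ne k'$. Summing (13) over all directed edges and canceling therefore gives
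$$\sum_{k'\to k}\mathbb E\|\Pi_kB\Delta_{k'\to k}\|^2\le\sum_f\kappa_f.\tag{14}$$
The left side is the total output error. Hence $E_{T,\theta}\le\sum_f\kappa_f$.

The factor $1-\alpha+\alpha^2\delta$ equals $1$ for an inactive direction. It is at most $2\delta=1/(2a^2)$ for an active one. For every $r>0$,
$$\sum_{\theta<1/r}\theta+\sum_{\theta\ge1/r}\frac1{2\theta r^2}\le\frac3r .$$
Using (5), we obtain
$$\sum_\theta\theta E_{T,\theta}\le3\sum_{f,j}\frac{\sigma_{f,j}^2}{r_{f,j}}=42\beta_K\sum_{k\ne\mathrm{root}}\frac{N(S_k)^2+N(S_k^c)^2}{R(S_k)}.$$
The subtrees at any one depth are disjoint and omit the root, so they extend to a partition allowed in (4). Each of the at most $h$ depths therefore contributes at most $\Phi(R)$ to the last sum.

**Part 2.** In the reference model, $\mathrm{Cov}(u_f)\preceq\Pi_{A_f}$ by induction in the order of computation. Indeed, this bound implies
$$\mathrm{Cov}(m_f)\preceq\sum_j\alpha_{f,j}^2(1+\delta_{f,j})\,v_{f,j}v_{f,j}^\top\preceq\Pi_{A_f},$$
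and the summands forming each later $u_f$ are independent with disjoint supports.

Write $v_{f,j}^\top u_f=p^\top\xi+p'^\top\eta$. The covariance bound says that $\|p\|^2+\sum_l(p'_l)^2\delta_l\le1$, where $l$ indexes the rounding errors. For the actual input, it follows that
$$\|p^\top\xi'+p'^\top\eta\|_{L^2}\le1,\qquad\|p^\top\xi''\|_{L^2}\le\|\xi''\|_{L^2}.$$
Unbiased rounding to adjacent integers preserves the mean absolute value. Thus $\mathbb E|n_{f,j}|\le a_{f,j}(1+\|\xi''\|_{L^2})$. Jensen's inequality and $a_{f,j}\ge1$ give the length bound.

**Part 3.** The matrix $B_{T,\theta}$ and the coefficients of $\eta$ in $q$ are polynomials in the $\alpha_{f,j}\in[0,1]$. These polynomials do not depend on $\theta$ or $\varrho$. Applying (14) with all $\alpha=1$ and all $\delta=0$ shows that the first polynomial equals $B$ at that point.

Hence $\|B_{T,\theta}-B\|\le c\max(1-\alpha_{f,j})$ and $\|q\|\le c\max|\eta_{f,j}|$. We also have $1-\alpha\le\min\{1,a^{-2}\}$ and $|\eta|\le\min\{1,a^{-1}\}$. Each $a_{f,j}$ is a fixed positive multiple of $\theta\varrho$, and there are finitely many trees. ∎

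## Appendix C. Gaussian lower bounds and proof of Theorem 2

A *standard walk* is a process $z_t$ with $z_0=0$ and independent $\mathcal N(0,I)$ increments.

**Lemma 3 (One cut).** Let $z_t$ be a standard walk in $\mathbb R^d$, independent of a random element $W$. Let $b_1,b_2,\dots$ be discrete random variables, and let $\mathcal F_t$ be generated by $(W,b_1,\dots,b_t)$. Suppose that $z_{t+1}-z_t$ is independent of $(\mathcal F_t,z_t)$. Put $\mathsf H=H(b_1,\dots,b_n\mid W)$, measured in nats. For every matrix $F$ and all $\mathcal F_t$-measurable estimates $\hat z_t$,
$$\frac1n\sum_{t=1}^n\mathbb E\|\hat z_t-Fz_t\|^2\ge\frac{n\|F\|_*^2}{2\mathsf H+d\ln(n+1)}-\frac{\|F\|_F^2}2 .$$

*Proof.* We may assume $\mathsf H<\infty$, so the differential entropies $\mathsf h$ below are finite. Rotate the walk so that $F^\top F=\mathrm{diag}(\sigma_j^2)$, and put $d_{j,t}=\mathbb E\,\mathrm{Var}(z_{j,t}\mid\mathcal F_t)$. The error at time $t$ is at least $\sum_j\sigma_j^2d_{j,t}$.

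Coordinate $j$ of the next increment can be estimated linearly from $z_{j,t+1}-\mathbb E[z_{j,t}\mid\mathcal F_t]$ with mean-square error $d_{j,t}/(1+d_{j,t})$. The Gaussian maximum-entropy bound therefore gives
$$\mathsf h(z_{t+1}\mid\mathcal F_t)-\mathsf h(z_t\mid\mathcal F_t)=I(z_{t+1}-z_t;z_{t+1}\mid\mathcal F_t)\ge\frac12\sum_j\ln\Big(1+\frac1{d_{j,t}}\Big).$$
We also have
$$\mathsf h(z_t\mid\mathcal F_{t-1})-\mathsf h(z_t\mid\mathcal F_t)\le H(b_t\mid\mathcal F_{t-1}),\qquad \mathsf h(z_{n+1}\mid\mathcal F_n)-\mathsf h(z_1\mid\mathcal F_0)\le\frac d2\ln(n+1).$$
Sum over $t$ and use $\ln(1+1/x)\ge1/(x+\frac12)$. This yields
$$\sum_{j,t}\frac1{d_{j,t}+\frac12}\le2\mathsf H+d\ln(n+1).$$
By Cauchy–Schwarz, the left side multiplied by $\sum_{j,t}\sigma_j^2(d_{j,t}+\frac12)$ is at least $n^2\|F\|_*^2$. Rearranging proves the claim. ∎

**Lemma 4 (A partition).** Let each agent observe its block of a standard walk in $\mathbb R^M$. Allow any fixed number of communication rounds per step, with messages as in Definition 1. Let $nR'(S)$ be the expected number of bits crossing $\partial S$ during $n$ steps. For every partition $\mathscr S$, the outputs $\hat z_t$ satisfy
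$$\frac1n\sum_{t=1}^n\mathbb E\|\hat z_t-Bz_t\|^2\ge\sum_{S\in\mathscr S}\frac{N(S)^2+N(S^c)^2}{4\ln2\,R'(S)+2M\ln(n+1)/n}-\frac{\|B\|_F^2}2.\tag{15}$$

*Proof.* Given the public randomness, the concatenated messages crossing $\partial S$ form a prefix-free description of their transcript. Its conditional entropy is thus at most $nR'(S)\ln2$ nats.

*Information entering $S$.* Let $W$ contain all randomness and the whole path $z_S$. The outputs in $S$ are functions of $W$ and the transcript of $\partial S$. Apply Lemma 3 to $z_{S^c}$, with $F=B[S,S^c]$ and the estimate $\hat z_{S,t}-B[S,S]z_{S,t}$. Summing over $S$ bounds the left side of (15) from below by
$$\sum_{S\in\mathscr S}\frac{N(S^c)^2}{2\ln2\,R'(S)+M\ln(n+1)/n}-\frac{\|B\|_F^2}2.\tag{16}$$

*Information leaving $S$.* Let $\mathcal M_t$ consist of the public randomness and all messages between different parts up to step $t$. Fix the public randomness. The event that these messages take given values is an intersection of events, each involving the data and private randomness of only one part. The parts' inputs are therefore conditionally independent given $\mathcal M_t$.

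Put $\bar z_{S,t}=\mathbb E[z_{S,t}\mid\mathcal M_t]$. The output of a part $S'$ depends only on its own inputs and on $\mathcal M_t$. Its error is consequently at least
$$\sum_{S\ne S'}\mathbb E\|B[S',S](z_{S,t}-\bar z_{S,t})\|^2 .$$
Summing over $S'$, the total error is at least $\sum_S\mathbb E\|B[S^c,S](z_{S,t}-\bar z_{S,t})\|^2$.

Now $\mathcal M_t$ is determined by the path $z_{S^c}$, all randomness, and the transcript of $\partial S$ up to step $t$. Lemma 3, applied to $z_S$ with $F=B[S^c,S]$, gives (16) with $N(S)$ in place of $N(S^c)$. Averaging the two bounds proves (15). ∎

**Proof of Theorem 2.** Let $x_i=(1-\mu)x_{i-1}+\mu y_i$ with $x_0=0$.

Suppose that the posterior covariance at time $i-1$ is $\mu\Sigma$, as it is initially. The prediction covariance is then $(\mu+\nu^2)\Sigma=\mu\Sigma/(1-\mu)$. The Kalman gain is $\mu I$, and the new posterior covariance is again $\mu\Sigma$. Thus $x_i$ is the posterior mean of $w_i^\star$, and its increments are independent $\mathcal N(0,\nu^2\Sigma)$.

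Hence $z_i=\Sigma^{-1/2}x_i/\nu$ is a standard walk, and each agent's data are equivalent to its block of this walk. By orthogonality, every strategy satisfies
$$\mathbb E\|w_i-w_i^o\|^2=\mu\,\mathrm{Tr}(\mathcal P\Sigma)+\mathbb E\|w_i-\nu Bz_i\|^2 .$$
Since $\|B\|_F^2=\mathrm{Tr}(\mathcal P\Sigma)$, letting $n\to\infty$ in Lemma 4 proves the lower bound.

For the upper bound, (7) with $\lambda=1$ is exactly this Kalman recursion. Each $\xi_t$ is standard Gaussian, and the terms of (9) are independent and centered. By Lemma 2(1), their total variance is at most $\nu^2\Gamma_K\Phi(R)$. The delay adds the independent term $\mathcal P(x_i-x_{i-\tau_0})$, whose second moment is at most $\tau_0\nu^2\mathrm{Tr}(\mathcal P\Sigma)$.

It remains to count bits. Among the first $n$ iterations, the fraction with scale $\theta$ is at most $1/\theta$ and tends to $1/(2\theta)$. Use Lemma 2(2) with $\xi''=0$, together with dominated convergence. A direction with parameter $r$ has rate at most
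$$\sum_{\theta\ge1/r}\frac{1+2\log_2(3\theta r)}{2\theta}\le\frac r2\sum_{l\ge0}\frac{1+2\log_23+2l}{2^l}\le6.2\,r.\tag{17}$$
The first inequality holds because $(1+2\log_2(3a))/a$ decreases for $a\ge1$.

By (5), the two orientations of the edge above $k$ together cost at most $(6.2/7)R(S_k)/\beta_K$. Averaging over the trees and using Lemma 1, every link $e$ has rate at most $0.9R_e$. ∎

## Appendix D. Proof of Theorem 1

In this appendix, constants $c$ and the $O(\cdot)$ notation may depend on the problem and on $R^0$, but not on $\mu$ or the time. Put
$$s_i^o=s_i(w^o),\qquad b=\nabla J(w^o),\qquad\epsilon=\mu/\sqrt\varrho .$$
Optimality gives $\mathcal Pb=0$. Also, $\epsilon=o(\sqrt\mu)$.

For $\mu\le1/\lambda$ and any average $H$ of Hessians, the map $I-\mu\mathcal PH$ contracts $\mathrm{Range}(\mathcal U)$ by the factor $1-\mu\lambda_0$. Hence
$$\mathbb E\|w_i^c-w^o\|^2\le\big((1-\mu\lambda_0)^2+2\mu^2\beta_s^2\big)\,\mathbb E\|w_{i-1}^c-w^o\|^2+2\mu^2\,\mathrm{Tr}\,\Sigma ,$$
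and so
$$\limsup_i\|w_i^c-w^o\|_{L^2}=O(\sqrt\mu).\tag{18}$$

### Lower bound

Fix $a>0$, an integer $n$, and a partition attaining $\Phi(R^0)$. Put $\tau=\lceil a/\varrho\rceil$. Then $\tau\to\infty$, $\tau\varrho\to a$ and $\tau\mu\to0$.

By (2), (18) and the Lipschitz bounds, for all sufficiently large $i$ and all $t\le n$,
$$\Big\|w^c_{i+t\tau}-w_i^c-\mu\mathcal P\sum_{j=i+1}^{i+t\tau}s_j^o\Big\|_{L^2}\le c\,n\tau\mu^{3/2}=o(\mu\sqrt\tau).\tag{19}$$

Weak convergence together with convergence of second moments implies convergence in the quadratic Wasserstein distance [19, Theorem 6.9]. By the central limit theorem, $\tau$ samples of agent $k$ can therefore be coupled with a standard Gaussian vector $\chi_k$ so that
$$\Big\|\tau^{-1/2}\sum_{j=1}^\tau s^o_{k,j}-\Sigma_k^{1/2}\chi_k\Big\|_{L^2}\to0,\tag{20}$$
where $\Sigma_k$ is block $k$ of $\Sigma$.

Take any strategy with rates $R$ and finite long-run deviation $D'$. For each starting time $i$, construct a protocol for Lemma 4 as follows.

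1. Include in the public randomness all data up to time $i$ and all randomness of the strategy.
2. At step $t$, agent $k$ treats its Gaussian increment as $\chi_k$. It privately draws $\tau$ samples from their conditional law under the coupling.
3. The agents run the next $\tau$ iterations of the strategy on these samples. They output $\hat z_t=(w_{i+t\tau}-w_i^c)/(\mu\sqrt\tau)$.

The simulated data have the correct joint law. By (19) and (20),
$$\|\hat z_t-Bz_t\|_{L^2}\le\frac{\|w_{i+t\tau}-w^c_{i+t\tau}\|_{L^2}}{\mu\sqrt\tau}+o(1),$$
uniformly over strategies, large $i$, and $t\le n$.

Now average over $i$. The long-run average of $R'(S)$ is at most $\tau R(S)$, and the right side of (15) is convex and decreasing in each $R'(S)$. The inequalities of Minkowski and Jensen give
$$\Big(\sqrt{\frac{D'}{\mu^2\tau}}+o(1)\Big)^2\ge\sum_{S}\frac{N(S)^2+N(S^c)^2}{4\ln2\;\tau\varrho\,R^0(S)+2M\ln(n+1)/n}-\frac{\|B\|_F^2}2 .$$
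Take the infimum over strategies, multiply by $\tau\varrho$, and let $\mu\to0$. Then let $n\to\infty$, and finally $a\to0$. This proves the first inequality of (10).

### Upper bound

**Step 1: the local recursion.** Define
$$e_i=w_i-\mathcal Px_i,\qquad\tilde x_i=x_i-w^o+b/\lambda .$$
Then $w_i-w^o=\mathcal P\tilde x_i+e_i$. Let $H$ be the average Hessian on the segment from $w^o$ to $w_{i-1}$. Recursion (7) becomes
$$\tilde x_i=\tilde x_{i-1}-\mu\big[\lambda(I-\mathcal P)+H\mathcal P\big]\tilde x_{i-1}+\mu(\lambda I-H)e_{i-1}+\mu s_i(w_{i-1}).\tag{21}$$

Put $\Omega=\mathcal P+(\lambda_0/\lambda)(I-\mathcal P)$. For any vector $x$, with $p=\mathcal Px$ and $p'=x-p$,
$$x^\top\Omega\big[\lambda(I-\mathcal P)+H\mathcal P\big]x\ge\lambda_0\big(\|p\|^2+\|p'\|^2-\|p\|\|p'\|\big)\ge\frac{\lambda_0}2\|x\|^2 .$$
Expand $V_i=\mathbb E\,\tilde x_i^\top\Omega\tilde x_i$ using (21), and apply Young's inequality and Assumption 2. For small $\mu$,
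$$V_i\le(1-\mu\lambda_0/2)V_{i-1}+c\mu\,\mathbb E\|e_{i-1}\|^2+c\mu^2.\tag{22}$$
Equation (21) also gives
$$x_i-x_{i-1}=\mu s_i^o+\mu\psi_i,\qquad\|\psi_i\|_{L^2}\le c\big(\sqrt{V_{i-1}}+\|e_{i-1}\|_{L^2}\big).\tag{23}$$
We set $\psi_j=0$ for $j\le0$.

**Step 2: the compression error.** Split $\xi_t=\xi_t'+\xi_t''$ according to the two terms in (23). With $\theta=\theta(t)$,
$$\mathbb E\xi_t'\xi_t'^\top=(\mu/\nu)^2I\preceq I,\qquad\|\xi_t''\|_{L^2}\le c\sqrt\theta\max_{t-\theta<j\le t}\|\psi_j\|_{L^2}.$$
Let $q_t$ be the rounding term of call $t$, and define
$$\zeta_t=\nu\sqrt\theta\,\big((B_{T_t,\theta}-B)\xi_t'+q_t\big),\qquad e_i'=\sum_{t\in\mathcal T(i-\tau_0)}\zeta_t,\qquad e_i''=e_i-e_i'.$$

The vector $\zeta_t$ has mean zero given all data and calls up to time $t-\theta$. Terms belonging to disjoint intervals are therefore orthogonal. Lemma 2(1) gives
$$\mathbb E\|e_i'\|^2\le\nu^2\Gamma_K\Phi(R)=O(\epsilon^2).\tag{24}$$
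By (9), (23) and Lemma 2(3),
$$\|e_i''\|_{L^2}\le c\mu+c\mu\sum_\theta\theta\min\{1,(\theta\varrho)^{-2}\}\max_{i-\tau_0-2\theta<j\le i}\|\psi_j\|_{L^2}.\tag{25}$$
The delay contributes to the first term and to the term $\theta=1$. The coefficients of the maxima sum to $O(\mu/\varrho)=o(1)$.

All second moments are finite by induction. Put $Y_n=\max_{i\le n}\|e_i\|_{L^2}$. Equations (22)–(25) give
$$Y_n\le c+c(\mu/\varrho)(1+Y_n).$$
For small $\mu$, the sequences $\|e_i\|_{L^2}$ and $\|\psi_i\|_{L^2}$ are thus bounded. Denote their upper limits by $\bar e$ and $\bar\psi$. The same equations, with dominated convergence in (25), give
$$\bar\psi\le c(\sqrt\mu+\bar e),\qquad\bar e\le c\epsilon+c(\mu/\varrho)\bar\psi .$$
Consequently,
$$\bar\psi=O(\sqrt\mu),\qquad\limsup_i\|w_i-w^o\|_{L^2}=O(\sqrt\mu),\qquad\limsup_i\|e_i''\|_{L^2}=O\Big(\mu+\frac{\mu^{3/2}}\varrho\Big)=o(\epsilon).\tag{26}$$

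**Step 3: the rates.** Compared with (17), Lemma 2(2) adds $2\log_2(1+\|\xi_t''\|_{L^2})$ bits per codeword. This is $O(1+\log\theta)$ uniformly in time, so dominated convergence still applies. By (26), its upper limit at scale $\theta$ is at most $c\sqrt{\theta\mu}$. The additional rate for a direction with parameter $r$ is at most
$$\sum_{\theta\ge1/r}c\sqrt{\mu/\theta}=O(\sqrt{\mu\varrho})=o(\varrho).$$
The count following (17) left one tenth of every link budget unused. The rate constraints therefore hold for small $\mu$.

**Step 4: distance to the centralized recursion.** Let $d_i=\mathcal Px_i-w_i^c$, so that $w_i-w_i^c=d_i+e_i$. By (24) and (26), it remains to show that $\limsup_i\|d_i\|_{L^2}=o(\epsilon)$.

Let $H_i$ be the average Hessian between $w_i^c$ and $w_i$, and put $H^o=\nabla^2J(w^o)$. From (2) and (7),
$$d_i=(I-\mu\mathcal PH_{i-1})d_{i-1}+\mu\mathcal P(\lambda I-H_{i-1})e_{i-1}+\mu\mathcal P\big(s_i(w_{i-1})-s_i(w^c_{i-1})\big).$$
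We compare this with
$$\bar d_i=(I-\mu\mathcal PH^o)\bar d_{i-1}+\mu\mathcal P(\lambda I-H^o)e'_{i-1},\qquad\bar d_0=0 .$$
Put $\gamma_\theta=\mu\sqrt\theta\min\{1,(\theta\varrho)^{-1}\}$. Then $\sum_\theta\gamma_\theta=O(\epsilon)$, and Lemma 2(3) gives the pointwise bound
$$\|\zeta_t\|\le c\,\gamma_{\theta(t)}(1+\|\xi_t'\|).\tag{27}$$

First, $\bar d_i=\sum_tG_{i,t}\zeta_t$ for deterministic matrices $G_{i,t}$. A term $\zeta_t$ of scale $\theta$ occurs in $\theta$ consecutive vectors $e_j'$, and these ranges are disjoint for different $t$ of that scale. Contraction therefore gives
$$\|G_{i,t}\|\le c\min\{1,\mu\theta\}\le c\sqrt{\mu\theta},\qquad\sum_{t:\,\theta(t)=\theta}\|G_{i,t}\|\le c .$$
Use orthogonality within each scale and the triangle inequality between scales:
$$\|\bar d_i\|_{L^2}\le c\sum_\theta(\mu\theta)^{1/4}\gamma_\theta=O\big(\epsilon(\mu/\varrho)^{1/4}\big)=o(\epsilon).\tag{28}$$

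Second, the matrices $H_i$ are bounded. By (18), (26) and continuity of the Hessian, for every $\eta>0$,
$$\limsup_i\ \mathbb P(\|H_i-H^o\|>\eta)\to0\qquad\text{as }\mu\to0.$$
The variables $\|\xi_t'\|^2$ are uniformly integrable over $t$ and $\mu$. Indeed, up to the factor $\mu/\nu\le1$, the $\xi'_t$ are normalized i.i.d. sums, which converge in law with constant second moment. Together with (27), this gives
$$\limsup_i\|(H_i-H^o)e_i'\|_{L^2}=o(1)\sum_\theta\gamma_\theta=o(\epsilon).\tag{29}$$

Finally, $u_i=d_i-\bar d_i$ lies in $\mathrm{Range}(\mathcal U)$ and satisfies
$$u_i=(I-\mu\mathcal PH_{i-1})u_{i-1}+\mu\mathcal Pf_{i-1}+\mu\mathcal P\big(s_i(w_{i-1})-s_i(w^c_{i-1})\big),$$
where
$$f_i=(H^o-H_i)(\bar d_i+e_i')+(\lambda I-H_i)e_i''.$$
By (26), (28) and (29), $\limsup_i\|f_i\|_{L^2}=o(\epsilon)$. Convexity and Assumption 2 yield
$$\mathbb E\|u_i\|^2\le(1-\mu\lambda_0)\mathbb E\|u_{i-1}\|^2+\frac\mu{\lambda_0}\mathbb E\|f_{i-1}\|^2+\mu^2\beta_s^2\,\mathbb E\|u_{i-1}+\bar d_{i-1}+e_{i-1}\|^2 .$$
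Hence $\limsup_i\|u_i\|_{L^2}=o(\epsilon)$, and the same holds for $d_i$. We conclude that
$$\limsup_i\mathbb E\|w_i-w_i^c\|^2\le\frac{\mu^2}\varrho\big(\Gamma_K\Phi(R^0)+o(1)\big).\qquad∎$$

## Appendix E. Proof of Theorem 3

**Part 1.** Use the star itself as the tree, rooted at its center. Its height is one, and its load on each link $e$ is $R_e$. The preceding proofs then apply with $h=\beta_K=1$.

**Part 2.** By scaling, take $R^0_e=1$. For each $0\le j<\log_2K$ and each $k\le K-2^j$, create a *pair of order $j$*. It consists of one scalar coordinate at agent $k$ and one at agent $k+2^j$. Different pairs use different coordinates.

Constrain each pair to the line spanned by $(\cos\vartheta_j,\sin\vartheta_j)$, where $\sin\vartheta_j\cos\vartheta_j=2^{-j/2}/2$. Then $B=\mathcal P$ is a direct sum of $2\times2$ blocks. There are at least $\frac K2\log_2K$ pairs.

*The cut functional is small.* A set $S$ separates at most $\min\{2|S|,2^j|\partial S|\}$ pairs of order $j$. Each contributes one singular value $2^{-j/2}/2$. Summing two geometric series gives
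$$N(S)=N(S^c)\le\frac{\sqrt{2|S||\partial S|}}{1-2^{-1/2}}\le5\sqrt{|S||\partial S|}.$$
Thus $0<\Phi(R^0)\le50K$.

*The error is large.* For each link $e$, let $Z_e$ be a diagonal matrix. It has the entry $2^{-j/2}$ at the right-hand coordinate of each pair of order $j$ crossing $e$, and zeros elsewhere. A pair of order $j$ crosses $2^j$ links, so $\sum_eZ_e^2\preceq I$. In the setting of Lemma 4, it follows that
$$\|\hat z_t-Bz_t\|^2\ge\sum_e\|Z_e(\hat z_t-Bz_t)\|^2 .$$

Let $F_e$ be the restriction of $Z_eB$ to the columns on the left of $e$. It has one singular value $2^{-j}/2$ for each crossing pair of order $j$. Each pair thus contributes $1/2$ to $\sum_e\|F_e\|_*$. By Cauchy–Schwarz,
$$\sum_e\|F_e\|_*^2\ge\frac1K\Big(\frac K4\log_2K\Big)^2=\frac K{16}(\log_2K)^2 .$$

Apply Lemma 3 at each link, as in the first half of the proof of Lemma 4. With $R'_e$ the expected number of bits per step on $e$, the average error is at least
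$$\sum_e\frac{\|F_e\|_*^2}{2\ln2\,R'_e+M\ln(n+1)/n}-\frac{\|B\|_F^2}2 .$$
Use this bound in place of (15) in the lower-bound argument of Appendix D. We obtain
$$\liminf_{\mu\to0}\frac{\varrho D(\mu,R)}{\mu^2}\ge\frac{K(\log_2K)^2}{32\ln2}\ge\frac{(\log_2K)^2}{1600\ln2}\,\Phi(R^0).$$
Since $1600\ln2<1200$, the claim follows. ∎

## Appendix F. Proof of Theorem 4

Both $N(S)$ and $N(S^c)$ are at most $\sigma_s\|\mathcal P[S,S^c]\|_*$. For every partition,
$$\sum_S\|\mathcal P[S,S^c]\|_F^2\le\|\mathcal P\|_F^2=P.$$
It therefore suffices to prove
$$\|\mathcal P[S,S^c]\|_*^2\le C\,m|\partial S|\,\|\mathcal P[S,S^c]\|_F^2,\tag{30}$$
with $C=2$ in part 1 and $C=8Q$ in part 2.

Let $\mathcal U_\perp$ complete $\mathcal U$ to an orthogonal matrix, and put $X=\mathcal U^\top\Pi_S\,\mathcal U_\perp$. The matrices $X$ and $\mathcal P[S,S^c]$ have the same nonzero singular values. In both cases their squares are the nonzero eigenvalues of $G-G^2$, where $G=\mathcal U^\top\Pi_S\,\mathcal U$.

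For any block matrix $F$ supported on $\mathcal G$, the commutator
$$F\Pi_S-\Pi_SF=\Pi_{S^c}F\Pi_S-\Pi_SF\Pi_{S^c}$$
has rank at most $2m|\partial S|$.

**Part 1.** Since $\mathcal P\mathcal A=\mathcal P$,
$$\mathcal P\Pi_S(I-\mathcal P)(I-\mathcal A+\mathcal P)=\mathcal P(\mathcal A\Pi_S-\Pi_S\mathcal A).$$
The matrix $I-\mathcal A+\mathcal P$ is invertible because $\rho(\mathcal A-\mathcal P)<1$. Hence $\mathrm{rank}\,X\le2m|\partial S|$, and Cauchy–Schwarz gives (30).

**Part 2.** Let $\Lambda$ and $\Lambda_\perp$ be the matrices of $\mathcal L$ in the bases $\mathcal U$ and $\mathcal U_\perp$. Then
$$\Lambda X-X\Lambda_\perp=\mathcal U^\top(\mathcal L\Pi_S-\Pi_S\mathcal L)\,\mathcal U_\perp$$
has rank at most $2m|\partial S|$.

Put $g=\omega_{P+1}-\omega_P$. For $0\le l<Q$, let $X_l$ contain the rows $j$ of $X$ for which $\omega_{P+1}-\omega_j\in[2^lg,2^{l+1}g)$. Let $\Lambda_l$ be the corresponding diagonal block of $\Lambda$. With $c_l=\omega_{P+1}-3\cdot2^{l-1}g$, we have
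$$\|\Lambda_l-c_lI\|\,\|(\Lambda_\perp-c_lI)^{-1}\|\le\tfrac13 .$$
The matrix
$$Y_l=X_l-(\Lambda_l-c_lI)X_l(\Lambda_\perp-c_lI)^{-1}=(X_l\Lambda_\perp-\Lambda_lX_l)(\Lambda_\perp-c_lI)^{-1}$$
has rank at most $2m|\partial S|$. Therefore
$$\tfrac23\|X_l\|_*\le\|Y_l\|_*\le\sqrt{2m|\partial S|}\,\|Y_l\|_F\le\tfrac43\sqrt{2m|\partial S|}\,\|X_l\|_F .$$
Summing over $l$ and using Cauchy–Schwarz gives $\|X\|_*^2\le8Qm|\partial S|\,\|X\|_F^2$, which is (30). ∎
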